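\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}_{c}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title[Groupwise regularization: a short proof]{Distributionally Robust Groupwise Regularization and Its Limit Law: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blanchet and Kang showed that the Group Square Root Lasso (GSRL) solves a Distributionally Robust Optimization (DRO) problem, and found the limit law which calibrates its regularization parameter. We derive both statements, for an arbitrary norm, from the equality case of H\"older's inequality. The representation, for which elementary proofs are already known, becomes an interchange of two suprema. The limit law, previously obtained through semi-infinite linear programming and localization of the dual variable, follows from one least squares projection and one separating hyperplane in $\R^d$. The argument also improves the known stochastic bound on the limit, and gives a version of that bound for every sample size and dimension.
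\end{abstract}

\maketitle

\section{Introduction}

The Group Lasso of \citet{YL} selects predictors in prescribed blocks. Its square root version, the GSRL of \citet{BLS}, shares with the square root Lasso of \citet{BCW} the property that it can be tuned without knowing the noise level. \citet{BK} described GSRL as a game against an adversary who transports the data, and used the game to choose the regularization parameter. The purpose of this paper is to simplify the proof of their main result.

To state it we need some notation. The training data are $(X_i,Y_i)\in\R^d\times\R$ for $1\le i\le n$, and $P_n$ is their empirical distribution. Let $G_1,\dots,G_{\bar d}$ be a partition of $\{1,\dots,d\}$, and let $x(G)$ be the part of $x\in\R^d$ indexed by $G$. For weights $\alpha_j>0$ and $p,s\in[1,\infty]$, put
\[
\norm{x}_{\alpha\text{-}(p,s)}=\Big\lVert\big(\alpha_j\norm{x(G_j)}_p\big)_{j\le\bar d}\Big\rVert_s .
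\]
With $1/p+1/q=1/s+1/t=1$ and $\alpha^{-1}=(1/\alpha_j)_j$, we abbreviate
\[
\norm{\cdot}=\norm{\cdot}_{\alpha\text{-}(p,s)},\qquad
\norm{\cdot}_*=\norm{\cdot}_{\alpha^{-1}\text{-}(q,t)} .
\]
These norms are dual to each other (Section \ref{A1}), and nothing else about them will be used. The estimator minimizes $\E_{P_n}^{1/2}[(Y-\beta^TX)^2]+\lambda\norm{\beta}$ over $\beta$. GSRL is the case $p=2$, $s=1$, $\alpha_j=|G_j|^{1/2}$.

The main result of \citet{BK} has two halves. Their Theorem 1 says that the estimator minimizes the worst expected loss over an optimal transport ball of size $\delta=\lambda^2$ around $P_n$. Their Theorem 3 gives the limit law of $nR_n(\beta^*)$, where $R_n(\beta^*)$ is the transport cost needed to make the true parameter a least squares solution. We contribute the following.

\medskip
\textbf{I)} We prove the representation by a single chain of equalities (Theorem \ref{T1}).

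\textbf{II)} We prove the limit law under the original second moment assumptions (Theorem \ref{T2}). It is read off from two deterministic inequalities (Proposition \ref{P1}).

\textbf{III)} The same proof removes the factor $\E[e^2]/\mathrm{Var}(|e|)$, where $e$ is the regression error, from the stochastic bound on the limit. It also removes the sparsity and eigenvalue conditions from the high-dimensional bound in Theorem 5 of \citet{BK}.
\medskip

Section \ref{S2} states the representation and Section \ref{S3} the limit law. All proofs are in Appendix \ref{App}. Beyond the classical inequalities, the law of large numbers and the central limit theorem, they use one fact from convex analysis: if a nonempty convex set $K\subset\R^d$, closed or not, omits the origin, then some $\zeta\ne0$ satisfies $\zeta^Tk\ge0$ for all $k\in K$ \citep[Theorem 11.3]{Rock}.

We close the Introduction by comparing with earlier proofs. Both halves originate, for $\ell_p$ norms, in \citet{BKM}. The representation is proved there by strong duality, as it is in \citet{BK} and, recently, in \citet{SVR}. The simplest proof we know is that of \citet{MRVW}, given for a sliced variant of the ball. It bounds the worst loss by the triangle inequality and then exhibits a distribution attaining the bound. See also \citet{CLT}, and the reduction to one dimension in \citet{WLM}. Our proof merges those two steps by means of an identity which we need anyway for the limit law. The gain on this half is modest, and we claim no new idea for it.

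The substantial simplification concerns the limit law. The proof in \citet{BK} imports three results from \citet{BKM}: strong duality for a semi-infinite linear program, a lemma confining the dual optimizer to a compact set, and a uniform law of large numbers for the inner suprema of the dual objective. The later treatments known to us, \citet{BMN} and \citet{LBGN}, also work through the dual problem. We instead fix the transport budget and only then separate. The normal of the separating hyperplane can be taken on the unit sphere, so there is nothing to localize. The nonlinear term is bounded by the budget, so there are no inner suprema to approximate. No constraint qualification is needed, and the only uniform convergence left is that of a sequence of seminorms on $\R^d$.

The ingredients have precedents. Estimate \eqref{support} below is a quadratic instance of the first order expansion of worst-case expectations studied by \citet{GCK} and \citet{BDOW}. For divergence balls, \citet{DGN} connect expansions of this kind with empirical likelihood limit theorems. Displacements proportional to the residual appear as worst cases in \citet{XCM} and \citet{MRVW}; here one is used to solve the estimating equation exactly. Its cost is the square of the self-normalized score with which \citet{BCW} and \citet{BLS} tune their estimators.

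\section{Optimal Transport and DRO}\label{S2}

\subsection{The transport discrepancy}

Responses are not allowed to move, and moving a predictor has a quadratic cost:
\[
c\big((x,y),(x',y')\big)=
\begin{cases}\norm{x-x'}_*^2&\text{if }y=y',\\ \infty&\text{otherwise.}\end{cases}
\]
The discrepancy $\Dc(P,P_n)$ is the infimum of $\int c\,d\pi$ over all couplings $\pi$ of $P$ and $P_n$. If it is finite, then $P$ has finite second moments.

\subsection{DRO Representation of the Estimator}

The first half of the result requires no statistical assumption.

\begin{theorem}[DRO Representation]\label{T1}
For every $\delta\ge0$ and $\beta\in\R^d$,
\[
\sup_{P:\,\Dc(P,P_n)\le\delta}\E_P^{1/2}\big[(Y-\beta^TX)^2\big]
=\E_{P_n}^{1/2}\big[(Y-\beta^TX)^2\big]+\sqrt\delta\,\norm{\beta}.
\]
In particular, the two sides have the same minimum over $\beta$ and the same minimizers.
\end{theorem}

\section{Optimal Choice of the Regularization Parameter}\label{S3}

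The criterion of \citet{BK} asks for the least $\delta$ such that, with probability $1-\chi$, the true parameter minimizes the expected square loss under some $P$ with $\Dc(P,P_n)\le\delta$.

\subsection{The Profile Function in Finite Samples}

The Robust Wasserstein Profile (RWP) function of \citet{BKM} is
\[
R_n(\beta)=\inf\big\{\Dc(P,P_n):\ \E_P[X(Y-\beta^TX)]=0\big\},
\]
and the criterion leads to the $1-\chi$ quantile of $R_n(\beta^*)$. For a given $\beta$, write
\[
e=Y-\beta^TX,\qquad V_\zeta=e\zeta-(\zeta^TX)\beta\quad(\zeta\in\R^d),
\]
\[
m_n=\E_{P_n}[eX],\qquad \sigma_n=\E_{P_n}^{1/2}[e^2],\qquad
N_n(\zeta)=\E_{P_n}^{1/2}\big[\norm{V_\zeta}^2\big].
\]

\begin{proposition}[RWP Function: Finite Sample Bounds]\label{P1}
For every data set and every $\beta$, the number $\rho=R_n(\beta)^{1/2}$ satisfies
\begin{equation}\label{first}
\rho\le\norm{m_n}_*/\sigma_n
\end{equation}
(with $0/0=0$) and
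\begin{equation}\label{second}
\Big|\max_{\norm{\zeta}=1}\big\{\zeta^Tm_n-\rho N_n(\zeta)\big\}\Big|\le\norm{\beta}\,\rho^2 .
\end{equation}
\end{proposition}

At the true parameter, \eqref{first} shows that $\rho$ is $O_P(n^{-1/2})$, and \eqref{second} then determines it to leading order. If $\beta=0$, then $N_n(\zeta)=\sigma_n\norm{\zeta}$, and \eqref{second} shows that \eqref{first} is an equality.

\subsection{Optimal Regularization for Linear Regression}

Assume now that the data are i.i.d.\ copies of $(X,Y)$, where $Y=\beta^{*T}X+e$. The error $e$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$, and $\Sigma=\E[XX^T]$ is finite. (If $\sigma=0$, then $R_n(\beta^*)$ and the variable $L_1$ below both vanish.)

\begin{theorem}[RWP Function: Limit Law]\label{T2}
Let $Z\sim\mathcal N(0,\Sigma)$. As $n\to\infty$,
\[
nR_n(\beta^*)\Rightarrow L_1:=\max_{\zeta\in\R^d}
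\Big\{2\sigma\zeta^TZ-\E\big[\norm{e\zeta-(\zeta^TX)\beta^*}^2\big]\Big\},
\]
where the expectation is over $(X,e)$. Moreover, for every value of $Z$,
\[
L_1\le\norm{Z}_*^2\le L_2:=\frac{\E[e^2]}{\E[e^2]-(\E|e|)^2}\,\norm{Z}_*^2 ,
\]
with $L_2=\infty$ if the denominator vanishes.
\end{theorem}

Theorem 3 of \citet{BK} consists of the convergence and the stochastic bound of $L_1$ by $L_2$. It is stated with $\Sigma=\mathrm{Var}(X)$, which is our $\Sigma$ when the predictors are centered. Otherwise the second moment matrix is the correct one. For example, if $d=1$, $\norm{\cdot}=|\cdot|$, $X\equiv1$ and $\beta^*=0$, then $nR_n(0)=nm_n^2/\sigma_n^2$ has a chi-squared limit, although $\mathrm{Var}(X)=0$.

\medskip
\textbf{The improved bound simplifies the tuning rule:}
\begin{enumerate}
\item Estimate $\Sigma$, and from it the $1-\chi$ quantile $\hat\eta_{1-\chi}$ of $\norm{Z}_*^2$.
\item Set $\lambda=\sqrt\delta=(\hat\eta_{1-\chi}/n)^{1/2}$.
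\end{enumerate}
No moment of the error has to be estimated. For Gaussian errors, the rule based on $L_2$ gives a value of $\lambda$ which is larger by the factor $\sqrt{\pi/(\pi-2)}\approx1.66$.

Inequality \eqref{first} also covers growing dimension. With $Z_n=n^{-1/2}\sum_ie_iX_i$, it reads
\[
nR_n(\beta^*)\le\norm{Z_n}_*^2/\sigma_n^2 .
\]
For a fixed error law, $\sigma_n^2\to\sigma^2>\mathrm{Var}(|e|)$ in probability. Hence $nR_n(\beta^*)\le\norm{Z_n}_*^2/\mathrm{Var}(|e|)$ with probability tending to one, however $d$, the groups, $\Sigma$ and $\beta^*$ vary with $n$. This is the bound of Theorem 5 in \citet{BK}, without its conditions on $\Sigma$ and $\beta^*$. (The square is missing from the statement there, but appears in the proof.)

\section{Conclusion and Extensions}

Both the representation and the limit law come down to maximizing a linear functional over displacements of bounded mean square. Neither depends on the group structure or on smoothness of the norm. Independence of $e$ and $X$ is used only to obtain the mean and covariance of $eX$. Thus the convergence in Theorem \ref{T2} remains valid if independence is weakened to $\E[eX]=0$ and $\E[e^2\norm{X}^2]<\infty$, with $\sigma Z$ replaced by a $\mathcal N(0,\E[e^2XX^T])$ vector. We have not treated the logistic regression analogues in \citet{BK}, which use a cost of order one.

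\appendix

\section{Technical Proofs}\label{App}

Section \ref{A1} verifies three standard facts. Theorem \ref{T1}, Proposition \ref{P1} and Theorem \ref{T2} are then proved in turn.

\subsection{Basic Properties of the Norm and of Displacements}\label{A1}

\emph{The dual norm.} Any $w\in\R^d$ can be written as $w(G_j)=\alpha_jb_jw_j$ with $b_j\ge0$ and $\norm{w_j}_q=1$. Then $\norm{w}_*=\norm{b}_t$ and $x^Tw=\sum_jb_j\alpha_j\,x(G_j)^Tw_j$. Maximizing over the $w_j$ and then over $b$, by the usual duality of $\ell_p$ norms, gives
\begin{equation}\label{dual}
\max_{\norm{w}_*\le1}x^Tw=\norm{x}.
\end{equation}
By symmetry, the same holds with the two norms exchanged.

\medskip
\emph{Couplings as displacements.} Fix the data. Give $\Omega=\{1,\dots,n\}\times[0,1]$ the uniform law, with expectation $\E_n$, and set $(X,Y)(i,\omega)=(X_i,Y_i)$, so that $(X,Y)$ has law $P_n$. For $r\ge0$, let $B_r$ be the set of random vectors $\Delta:\Omega\to\R^d$ with $\E_n\norm{\Delta}_*^2\le r^2$. Let $\mathcal V_r$ be the set of laws of $(X+\Delta,Y)$ for $\Delta\in B_r$.

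Each member of $\mathcal V_r$ has a coupling with $P_n$ of cost at most $r^2$. Conversely, such a coupling leaves the response unchanged, and is realized by giving $\Delta(i,\cdot)$ the conditional law of the displacement of the atom $(X_i,Y_i)$. Since couplings can be mixed, $\mathcal V_r$ is convex. Also
\begin{equation}\label{sandwich}
\{P:\Dc(P,P_n)<r^2\}\subset\mathcal V_r\subset\{P:\Dc(P,P_n)\le r^2\}.
\end{equation}

\medskip
\emph{H\"older's inequality with equality.} Let $V:\Omega\to\R^d$ be square integrable, with values in finitely many rays from the origin. Then
\begin{equation}\label{holder}
\max_{\Delta\in B_r}\E_n[V^T\Delta]=r\,\E_n^{1/2}\norm{V}^2 .
\end{equation}
The upper bound follows from \eqref{dual} and Cauchy--Schwarz. For equality, use \eqref{dual} once on each ray to obtain a finitely valued random vector $W$ with $\norm{W}_*\le1$ and $V^TW=\norm{V}$. Take $\Delta=r\norm{V}W/\E_n^{1/2}\norm{V}^2$, or $\Delta=0$ if $V=0$ almost surely.

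\subsection{Proof of the DRO Representation}

\begin{proof}[Proof of Theorem \ref{T1}]
A displacement $\Delta$ changes the residual $e$ into $e-\beta^T\Delta$. Let $u$ range over the unit sphere of $L^2(\Omega)$, so that $\E_n^{1/2}[f^2]=\sup_u\E_n[uf]$ for $f\in L^2(\Omega)$. Interchanging two suprema and applying \eqref{holder} to $V=-u\beta$, we get
\begin{align*}
\sup_{\Delta\in B_r}\E_n^{1/2}\big[(e-\beta^T\Delta)^2\big]
&=\sup_u\sup_{\Delta\in B_r}\E_n\big[ue-u\beta^T\Delta\big]\\
&=\sup_u\E_n[ue]+r\norm{\beta}=\E_n^{1/2}[e^2]+r\norm{\beta}.
\end{align*}
By \eqref{sandwich}, the set $\{P:\Dc(P,P_n)\le\delta\}$ contains $\mathcal V_{\sqrt\delta}$ and lies in $\mathcal V_r$ for every $r>\sqrt\delta$. Let $r\downarrow\sqrt\delta$.
\end{proof}

\subsection{Proof of the Finite Sample Bounds}

\begin{proof}[Proof of Proposition \ref{P1}]
If $\sigma_n=0$, then $m_n=0$ and $\rho=0$, so both claims hold. Assume $\sigma_n>0$.

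For \eqref{first}, regress the predictors on the residual: take $v=m_n/\sigma_n^2$ and $\Delta=-ev$. The new predictors $X-ev$ are orthogonal to $e$, and the new residual $(1+\beta^Tv)e$ is still a multiple of $e$. Thus
\[
\E_n\big[(X+\Delta)(e-\beta^T\Delta)\big]=(1+\beta^Tv)(m_n-\sigma_n^2v)=0,
\]
and so $\rho^2\le\E_n\norm{\Delta}_*^2=\norm{m_n}_*^2/\sigma_n^2$.

For \eqref{second}, put $F(r)=\max_{\norm{\zeta}=1}\{\zeta^Tm_n-rN_n(\zeta)\}$, a Lipschitz function of $r$. Consider the nonempty convex set
\[
K_r=\big\{\E_P[X(Y-\beta^TX)]:P\in\mathcal V_r\big\}\subset\R^d .
\]
If $k\in K_r$ comes from $\Delta\in B_r$, and $\norm{\zeta}=1$, then expanding the product gives
\[
\zeta^Tk=\zeta^Tm_n+\E_n[V_\zeta^T\Delta]-\E_n\big[(\zeta^T\Delta)(\beta^T\Delta)\big].
\]
The last term is at most $\norm{\beta}r^2$ in absolute value. Applying \eqref{holder} to $-V_\zeta$, which takes at most $n$ values, we obtain
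\begin{equation}\label{support}
\Big|\inf_{k\in K_r}\zeta^Tk-\big(\zeta^Tm_n-rN_n(\zeta)\big)\Big|\le\norm{\beta}r^2 .
\end{equation}
Now use \eqref{sandwich} on either side of $\rho$.
\begin{itemize}
\item If $r>\rho$, then $0\in K_r$. The infimum in \eqref{support} is at most $0$ for every $\zeta$, so $F(r)\le\norm{\beta}r^2$.
\item If $0\le r<\rho$, then $0\notin K_r$. By separation, the infimum is at least $0$ for some $\zeta$ with $\norm{\zeta}=1$, so $F(r)\ge-\norm{\beta}r^2$.
\end{itemize}
Letting $r\to\rho$ proves \eqref{second}. When $\rho=0$ the second case is not needed, since $F(0)=\norm{m_n}_*\ge0$.
\end{proof}

\subsection{Proof of the Limit Law}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $\beta=\beta^*$, and let $N(\zeta)=\E^{1/2}\norm{V_\zeta}^2$ be the population version of the seminorm $N_n$. Since $\E[eX]=0$, we have $\E[eV_\zeta]=\sigma^2\zeta$. Taking norms and using Cauchy--Schwarz gives
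\begin{equation}\label{coercive}
N(\zeta)\ge\sigma\norm{\zeta}.
\end{equation}
So $N$ is a norm, with dual norm $N^*(z)=\max_{\norm{\zeta}=1}\zeta^Tz/N(\zeta)\le\norm{z}_*/\sigma$. Maximizing first along each line through the origin, we find
\[
L_1=\max_{\norm{\zeta}=1}\max_{a\in\R}\big\{2a\sigma\zeta^TZ-a^2N(\zeta)^2\big\}
=N^*(\sigma Z)^2\le\norm{Z}_*^2\le L_2 .
\]

By the strong law, almost surely $\sigma_n\to\sigma$ and $N_n(\zeta)\to N(\zeta)$ for all $\zeta\in\mathbb Q^d$. Seminorms which are bounded on a basis have a common Lipschitz constant. Hence
\[
\varepsilon_n:=\max_{\norm{\zeta}=1}|N_n(\zeta)-N(\zeta)|\to0\quad\text{almost surely.}
\]

Write $\rho_n=R_n(\beta^*)^{1/2}$ and $\tau_n=\rho_n(\norm{\beta^*}\rho_n+\varepsilon_n)$. By \eqref{second}, the quantity $\zeta^Tm_n-\rho_nN(\zeta)$ is at most $\tau_n$ for every $\zeta$ with $\norm{\zeta}=1$, and at least $-\tau_n$ for some such $\zeta$. Dividing by $N(\zeta)$ and using \eqref{coercive}, we get
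\[
|N^*(m_n)-\rho_n|\le\tau_n/\sigma .
\]
The vector $eX$ has mean zero and covariance $\sigma^2\Sigma$, so $\sqrt n\,m_n\Rightarrow\sigma Z$. Then \eqref{first} gives $\sqrt n\,\rho_n=O_P(1)$, and hence $\sqrt n\,\tau_n=o_P(1)$. Therefore
\[
\sqrt n\,\rho_n=N^*(\sqrt n\,m_n)+o_P(1)\Rightarrow N^*(\sigma Z),
\]
and squaring completes the proof.
\end{proof}

\end{document}
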